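# Additive Approximation of the Maximum Modularity Cut near the Goemans–Williamson Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum modularity cut problem asks for the best division of a graph into at most two communities. Kawase, Matsui, and Miyauchi (2016) approximated it within an additive error of 0.16598. Of this error, about 0.1053 is the loss of Goemans–Williamson rounding on the edges, and about 0.0607 is charged to the null model. We ask whether the second part is necessary, and show that more than 96% of it is not: there is a polynomial-time 0.1074-additive approximation algorithm. This error is below the additive integrality gap of the standard semidefinite relaxation, which we show to exceed 0.1114. It is also within 0.0022 of the best guarantee obtainable by rounding the stronger solutions that we use. Finally, we obtain error 0.11 for directed and bipartite modularity and 0.115 for signed modularity. In the signed case, every error below 0.10525 is NP-hard to achieve under the Unique Games Conjecture.

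## 1 Introduction

A common way to find communities in a graph $G=(V,E)$ with $n$ vertices and $m$ edges is to maximize the *modularity* of Newman and Girvan [21],
$$Q(\mathcal C)=\sum_{C\in\mathcal C}\left(\frac{m_C}{m}-\Big(\frac{D_C}{2m}\Big)^2\right).$$
Here $\mathcal C$ is a partition of $V$, $m_C$ counts the edges inside $C$, and $D_C$ is the total degree of $C$. The subtracted term comes from the *null model*, a random graph with the same degrees.

The *maximum modularity cut problem* restricts $\mathcal C$ to at most two parts. It is the basic step of divisive heuristics [1], and it is NP-hard [7]. We call a randomized algorithm *$\gamma$-additive* if the expected modularity of its output is always at least the optimum minus $\gamma$.

Kawase, Matsui, and Miyauchi [17] analyzed hyperplane rounding of the semidefinite programming (SDP) relaxation of Agarwal and Kempe [1]. Their error bound, to our knowledge still the best one, equals
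$$\Delta+\frac{1-\alpha}{2}=0.16597\ldots,\qquad\text{where}\quad \Delta=\frac12\max_{-1\le x\le1}\Big(x-\frac2\pi\arcsin x\Big)=0.10525\ldots$$
and $\alpha=0.87856\ldots$ is the Goemans–Williamson ratio [14]. The term $\Delta$ is the loss on the edges, the same as for Max Cut. The term $(1-\alpha)/2$ is lost on the null model, because a random hyperplane may produce an unbalanced cut. *How much does the null model really cost?*

### 1.1 Our Contribution

We show that it costs less than 0.0022. Our results are the following.

1. We give a polynomial-time 0.1074-additive approximation algorithm for the maximum modularity cut problem.
2. We prove integrality gaps of 0.1114 for the standard relaxation and of $\Delta$ for the solutions that our algorithm rounds.
3. We extend the algorithm to weighted, directed, bipartite, and signed modularity, with a nearly matching hardness result in the signed case.

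**First result.** We compute an SDP solution in which every vertex has a bias and most pairs of vertices are almost uncorrelated. We round it twice, by a random hyperplane and by the bias-preserving thresholds of Raghavendra and Tan [24]. Both roundings are known. What is new is that they cannot both perform badly.

Let $T\in[0,1]$ be the average strength of the biases, as defined in Section 2. We show that the two roundings lose at most about
$$\Delta+0.182\,T^2\qquad\text{and}\qquad 0.12\,(1-T),$$
respectively. The first occurrence of $T$ is an average over the null model, and the second is an average over the edges. They coincide because the null model preserves degrees. The main technical step is the inequality behind the second bound, which we prove without computer assistance.

**Second result.** The 9-cycle shows that no analysis comparing a cut with the standard SDP value can give our bound. A Gaussian graph shows that rounding almost uncorrelated solutions cannot guarantee a loss below $\Delta$. We do not determine the exact constant between $\Delta$ and 0.1074.

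**Third result.** The cut analysis in [17] uses the positive semidefiniteness of the null model, which fails for directed, bipartite, and signed modularity. Our method handles these cases with a small additional loss. Under the Unique Games Conjecture, it locates the optimal error for signed graphs between 0.10525 and 0.115.

### 1.2 Related Work

**Modularity maximization.** When the number of communities is unrestricted, the additive error has been reduced from 0.4672 [9] to 0.42084 [17], and recently to 0.3790 by García-Soriano and Miyauchi [12]. These algorithms produce more than two parts.

**Global constraints.** Almost uncorrelated SDP solutions were introduced by Barak, Raghavendra, and Steurer [3] and by Raghavendra and Tan [24]. For Max Bisection they give the ratios 0.85 [24] and 0.8776 [2], both with computer-assisted proofs. Brakensiek, Huang, Potechin, and Zwick [6] showed that such solutions cannot give the ratio $\alpha$ for that problem.

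Multiplicative results of this kind do not imply ours. A ratio $\gamma$ for the number of uncut edges at a prescribed volume yields the additive error $1-\gamma$, which exceeds 0.121 even when $\gamma=\alpha$.

### 1.3 Preliminaries

We discard isolated vertices. Let $A$ be the adjacency matrix and $d_i$ the degree of $i$. Put $p_{ij}=A_{ij}/2m$ and $\mu_i=d_i/2m$. Then $p$ is a probability distribution on $V\times V$ whose two marginals equal $\mu$. A cut $y\in\{-1,1\}^V$ has modularity $Q(y)=\mathrm{val}(yy^\top)$, where
$$\mathrm{val}(X)=\frac12\sum_{i,j}(p_{ij}-\mu_i\mu_j)\,x_{ij}.$$
Let $\mathsf{OPT}_{\rm cut}=\max_yQ(y)$. The standard relaxation $\mathsf{SDP}_{\rm cut}$ maximizes $\mathrm{val}(X)$ over positive semidefinite matrices with unit diagonal.

Write
$$f(x)=\frac2\pi\arcsin x,\qquad \kappa=1-\frac2\pi<0.3634.$$
For $x\in[-1,1]$, the definitions of $\Delta$ and $\alpha$ give
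$$x-f(x)\le2\Delta<0.210514\qquad\text{and}\qquad x-f(x)\le0.1215\,(1+x).\tag{1}$$
The standard normal density and distribution function are denoted by $\varphi$ and $\Phi$. As in [17], we ignore the arbitrarily small numerical errors made in solving convex programs.

### 1.4 Paper Organization

Section 2 describes the algorithm and Section 3 analyzes it. Section 4 gives the integrality gaps, Section 5 treats the other modularities, and Section 6 concludes. The main inequality is proved in Appendix A.

## 2 Algorithm

A *configuration* is a pair $(b,X)$ such that
$$\begin{pmatrix}1&b^\top\\ b&X\end{pmatrix}\succeq0,\qquad x_{ii}=1,\qquad |b_i-b_j|\le1-x_{ij},\qquad |b_i+b_j|\le1+x_{ij}$$
for all $i,j\in V$. Configurations form a compact convex set containing $(y,yy^\top)$ for every cut $y$. We call $b_i$ the *bias* of $i$, and define
$$\sigma_i=\sqrt{1-b_i^2},\qquad c_{ij}=x_{ij}-b_ib_j,\qquad T=\sum_i\mu_i(1-\sigma_i).$$
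The matrix $(c_{ij})$ is positive semidefinite. The configuration is *$\varepsilon$-uncorrelated* if $\sum_{i,j}\mu_i\mu_jc_{ij}^2\le\varepsilon^4$. By Jensen's inequality, this implies
$$\sum_{i,j}\mu_i\mu_j|c_{ij}|^{1/2}\le\varepsilon\qquad\text{and}\qquad\sum_{i,j}\mu_i\mu_j|c_{ij}|\le\varepsilon^2.\tag{2}$$

Such solutions are usually obtained from the Lasserre hierarchy [3, 16, 24]. To keep the paper self-contained, we use an energy increment argument in the style of Frieze and Kannan [11]. Let $1/\varepsilon$ be an integer, and put
$$\|(b,X)\|^2=\sum_i\mu_ib_i^2+\sum_{i,j}\mu_i\mu_jx_{ij}^2 .$$

> **Procedure** $\mathsf{Search}(K)$, for a closed convex set $K$ of configurations
>
> 1. If $K$ is empty, stop. Otherwise find the point $(b,X)\in K$ of minimum norm.
> 2. If $(b,X)$ is $\varepsilon$-uncorrelated, record it and stop.
> 3. Let $u$ be a unit eigenvector for the largest eigenvalue of $(\sqrt{\mu_i\mu_j}\,c_{ij})$, and put $a_i=\sqrt{\mu_i}\,u_i$.
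> 4. For each multiple $s\in[-1,1]$ of $\varepsilon^2$, call $\mathsf{Search}$ on
> $$K_s=\{(b',X')\in K:\ a^\top X'a-2s\,a^\top b'+s^2\le\varepsilon^4/4\}.$$

We use two roundings of a configuration.

- *Hyperplane rounding* [14]. Sample a centered Gaussian vector $g$ with covariance $X$, and let $y_i$ be the sign of $g_i$. Then $\mathrm E[y_iy_j]=f(x_{ij})$.
- *Threshold rounding* [24]. Sample a centered Gaussian vector $g$ with covariance $(c_{ij})$. If $\sigma_i=0$, let $y_i=b_i$. Otherwise define $t_i$ by $2\Phi(t_i)-1=b_i$, and let $y_i=1$ exactly when $g_i/\sigma_i\le t_i$. Then $\mathrm E[y_i]=b_i$.

> **Algorithm 1**
>
> 1. For each multiple $\tau\in[0,1]$ of $\varepsilon$, call $\mathsf{Search}$ on the set of configurations with $\mathrm{val}(X)\ge\tau$.
> 2. Apply both roundings to every recorded configuration.
> 3. Return the best among these cuts and the trivial partition $\{V\}$.

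## 3 Analysis

We first check that the search succeeds.

**Lemma 1.** *Algorithm 1 makes at most $2^{\mathrm{poly}(1/\varepsilon)}$ calls to $\mathsf{Search}$. It records an $\varepsilon$-uncorrelated configuration with $\mathrm{val}(X)\ge\mathsf{OPT}_{\rm cut}-\varepsilon$.*

*Proof.* Suppose that a call reaches Step 3. The eigenvalues of the matrix there are nonnegative and sum to at most 1, while their squares sum to more than $\varepsilon^4$. Hence the largest eigenvalue $\lambda$ exceeds $\varepsilon^4$.

At $(b,X)$, the affine function defining $K_s$ equals $\lambda+(a^\top b-s)^2>\varepsilon^4$. By the Cauchy–Schwarz inequality, this function is $\sqrt5$-Lipschitz in our norm. So every point of $K_s$ is at distance at least $\varepsilon^4/3$ from $(b,X)$. Since $(b,X)$ minimizes the norm over the convex set $K$, every point of $K_s$ has squared norm at least $\|(b,X)\|^2+\varepsilon^8/9$. Squared norms are at most 2, so the recursion has depth at most $18/\varepsilon^8$. Each call has at most $2/\varepsilon^2+1$ children.

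Let $y$ be an optimal cut, and take $\tau\in[\mathsf{OPT}_{\rm cut}-\varepsilon,\mathsf{OPT}_{\rm cut}]$. As $|a^\top y|\le1$, some $s$ satisfies $(a^\top y-s)^2\le\varepsilon^4/4$. Thus $(y,yy^\top)$ remains feasible along some branch, and this branch must end in Step 2. ∎

The next lemma shows that the loss of a hyperplane on the null model is quadratic in $T$.

**Lemma 2.** *Hyperplane rounding of an $\varepsilon$-uncorrelated configuration satisfies*
$$\mathrm E[Q(y)]\ge\mathrm{val}(X)-\Delta-\frac\kappa2T^2-\varepsilon.$$

*Proof.* We have
$$2\big(\mathrm{val}(X)-\mathrm E[Q(y)]\big)=\sum_{i,j}p_{ij}\big(x_{ij}-f(x_{ij})\big)+\sum_{i,j}\mu_i\mu_j\big(f(x_{ij})-x_{ij}\big).$$
The first sum is at most $2\Delta$.

Over an interval of length $h\le2$, the function $f$ increases by at most $\frac2\pi\arccos(1-h)\le\sqrt{2h}$, and the identity increases by $h\le\sqrt{2h}$. So $f(x)-x$ changes by at most $\sqrt{2h}$. By (2), replacing $x_{ij}$ with $b_ib_j$ changes the second sum by at most $\sqrt2\,\varepsilon$.

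Write $f(x)-x=R(x)-\kappa x$, where $R(x)=\frac2\pi(\arcsin x-x)$. Differentiating in $\sigma$ shows that, for $\sigma\in[0,1]$,
$$R(1-\sigma^2)=\frac4\pi\int_\sigma^1w(s)\,ds,\qquad w(s)=(2-s^2)^{-1/2}-s.$$
The function $w$ is convex and $w(1)=0$. Hence $w(1-(1-\sigma)v)\le(1-\sigma)\,w(1-v)$ for $v\in[0,1]$. Substituting $s=1-(1-\sigma)v$ gives
$$R(1-\sigma^2)\le(1-\sigma)^2R(1)=\kappa(1-\sigma)^2.$$
The Taylor coefficients of $R$ are nonnegative, so $R(b_ib_j)^2\le R(b_i^2)R(b_j^2)$ by the Cauchy–Schwarz inequality. Therefore
$$f(b_ib_j)-b_ib_j\le\kappa(1-\sigma_i)(1-\sigma_j)-\kappa\,b_ib_j.\tag{3}$$
Averaged with weights $\mu_i\mu_j$, the right side equals $\kappa T^2-\kappa(\sum_i\mu_ib_i)^2\le\kappa T^2$. ∎

For threshold rounding, the loss on an edge decreases as its endpoints become biased. This is our main inequality, and its proof is in Appendix A.

**Lemma 3.** *For threshold rounding of any configuration and all $i,j\in V$:*

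(a) *$\mathrm{Cov}(y_i,y_j)$ lies between $0$ and $c_{ij}$;*

(b) *$x_{ij}-\mathrm E[y_iy_j]\le0.24\sqrt{\sigma_i\sigma_j}$.*

**Lemma 4.** *Threshold rounding of an $\varepsilon$-uncorrelated configuration satisfies*
$$\mathrm E[Q(y)]\ge\mathrm{val}(X)-0.12\,(1-T)-\varepsilon.$$

*Proof.* Both marginals of $p$ equal $\mu$, so Lemma 3(b) gives
$$\sum_{i,j}p_{ij}\big(x_{ij}-\mathrm E[y_iy_j]\big)\le0.24\sum_{i,j}p_{ij}\,\frac{\sigma_i+\sigma_j}2=0.24\,(1-T).$$
Since $\mathrm E[y_i]=b_i$, Lemma 3(a) gives $|\mathrm E[y_iy_j]-x_{ij}|\le|c_{ij}|$. By (2), the corresponding sum over the null model is at most $\varepsilon^2$. ∎

Combining the two bounds gives our first result.

**Theorem 1.** *With $\varepsilon=10^{-5}$, Algorithm 1 runs in polynomial time, and its output $y$ satisfies*
$$\mathrm E[Q(y)]>\mathsf{OPT}_{\rm cut}-0.1074.$$

*Proof.* Consider the configuration from Lemma 1. If $T\le0.106$, then $\Delta+\kappa T^2/2<0.1073$, and we apply Lemma 2. Otherwise $0.12(1-T)<0.1073$, and we apply Lemma 4. In both cases the total error is less than $0.1073+2\varepsilon$. ∎

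**Remark 1.** Every convex program in the algorithm has a matrix variable of order $n+1$, so the degree of the polynomial does not depend on $\varepsilon$. The constant factor is far too large for practical use.

## 4 Integrality Gaps

For the standard relaxation, the null model costs at least 0.006 beyond $\Delta$.

**Theorem 2.** *On the 9-cycle, the optimal value of $\mathsf{SDP}_{\rm cut}$ exceeds $\mathsf{OPT}_{\rm cut}$ by more than $0.1114$.*

*Proof.* Place the vertices, in order, at the ninth roots of unity. These vectors sum to zero, so their Gram matrix has value $\frac12\cos\frac{2\pi}9>0.38302$. A nontrivial cut removes at least two edges, and its parts are at best of sizes 4 and 5. Hence
$$\mathsf{OPT}_{\rm cut}\le\frac79-\frac{4^2+5^2}{81}=\frac{22}{81}<0.27161.\qquad∎$$

For uncorrelated configurations, we adapt the construction of Feige and Schechtman [10]. We allow weights and loops, as our algorithm does (Corollary 1).

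**Theorem 3.** *For every $\varepsilon>0$, some weighted graph has an $\varepsilon$-uncorrelated configuration with $\mathrm{val}(X)\ge\mathsf{OPT}_{\rm cut}+\Delta-\varepsilon$.*

*Proof.* Let $\rho=\sqrt{1-4/\pi^2}$, so that $\rho-f(\rho)=2\Delta$. Let $g,g'$ be $\rho$-correlated standard Gaussian vectors in $\mathbb R^d$. Partition the unit sphere into finitely many cells of positive measure and diameter at most $1/d$. The cells are the vertices, and $p_{ij}$ is the probability that the directions of $g$ and $g'$ lie in cells $i$ and $j$.

Take $b=0$, and let $X$ be the Gram matrix of one point from each cell. As $d\to\infty$, the law of large numbers gives $\sum p_{ij}x_{ij}\to\rho$ and $\sum\mu_i\mu_jx_{ij}^2\to0$. So the configuration is eventually $\varepsilon$-uncorrelated, and its value tends to $\rho/2$.

A cut defines a function $Y:\mathbb R^d\to\{-1,1\}$, and its modularity is $\frac12\mathrm{Cov}(Y(g),Y(g'))$. Borell's theorem [5] states that, for a given mean, this covariance is maximized by a half-space $\{g_1\le t\}$. By Plackett's formula [22], the covariance for that half-space is
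$$\frac2\pi\int_0^\rho\frac{e^{-t^2/(1+s)}}{\sqrt{1-s^2}}\,ds\le f(\rho).$$
Thus $\mathsf{OPT}_{\rm cut}\le f(\rho)/2$. ∎

## 5 Related Problems

In each case below, we run Algorithm 1 with the appropriate linear objective and a sufficiently small constant $\varepsilon$. Lemma 1 is unchanged. We write $L_H$ and $L_T$ for $2(\mathrm{val}(X)-\mathrm E[Q(y)])$ under hyperplane and threshold rounding, and we omit terms of order $\varepsilon$.

**Edge-weighted graphs.** Section 3 used only that $p$ is a probability distribution with both marginals equal to $\mu$.

**Corollary 1.** *The weighted maximum modularity cut problem has a polynomial-time 0.1074-additive approximation algorithm.*

**Directed and bipartite graphs.** In directed modularity [19], $p_{ij}=A_{ij}/m$ has marginals $\mu^{\rm out}$ and $\mu^{\rm in}$, and the null model is $\mu_i^{\rm out}\mu_j^{\rm in}$. Barber's bipartite modularity [4] is the special case in which all edges point from one side to the other.

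**Corollary 2.** *The directed and bipartite maximum modularity cut problems have polynomial-time 0.11-additive approximation algorithms.*

*Proof.* Use $\mu=(\mu^{\rm out}+\mu^{\rm in})/2$ in $\mathsf{Search}$ and in the definition of $T$. Since $\mu_i^{\rm out}\mu_j^{\rm in}\le4\mu_i\mu_j$, the error terms remain of order $\varepsilon$. The proof of Lemma 4 gives $L_T\le0.24(1-T)$.

Let $\beta^{\rm out}$ and $\beta^{\rm in}$ be the mean biases under the two marginals, and put $\ell=\sum p_{ij}(1-x_{ij})\in[0,2]$. The constraints $|b_i-b_j|\le1-x_{ij}$ give $|\beta^{\rm out}-\beta^{\rm in}|\le\ell$, and hence $-\beta^{\rm out}\beta^{\rm in}\le\ell^2/4$. In particular, $2\,\mathrm{val}(X)\le(1-\ell/2)^2$. If $\ell\ge1.07$, this is below 0.217, and the trivial partition suffices.

Suppose that $\ell\le1.07$. The means of $1-\sigma_i$ under the two marginals average to $T$, so their product is at most $T^2$. By (1) and (3),
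$$L_H\le\min\{2\Delta,\ 0.1215(2-\ell)\}+\kappa\ell^2/4+\kappa T^2\le0.2172+\kappa T^2.$$
For the last step, use the first term of the minimum on $[0,0.27]$. On $[0.27,1.07]$ use the second, which gives a convex function, and check the endpoints. Finally, $L_H<0.2199$ if $T\le0.085$, and $L_T<0.2199$ otherwise. ∎

**Signed graphs.** Signed modularity [15] is $\omega_+Q_+-\omega_-Q_-$. Here $Q_\pm$ are the modularities of the positive and negative subgraphs, and $\omega_\pm$ are their shares of the total absolute weight.

**Corollary 3.** *The maximum modularity cut problem on weighted signed graphs has a polynomial-time 0.115-additive approximation algorithm. Under the Unique Games Conjecture, every constant error below $\Delta$ is NP-hard to achieve.*

*Proof.* Define $p^\pm$, $\mu^\pm$, and $T_\pm$ from the two subgraphs. Use $\mu=\omega_+\mu^++\omega_-\mu^-$, so that $T=\omega_+T_++\omega_-T_-$. Since $\sum\mu_i^\pm\mu_j^\pm c_{ij}^2\le\varepsilon^4/\omega_\pm^2$, the error terms are of order $\varepsilon$ after weighting by $\omega_\pm$.

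Threshold rounding commutes with negating a vertex. So Lemma 3 also applies to negative edges, and $L_T\le0.24(1-T)$.

Write $L_H=\omega_+L_++\omega_-L_-$. Applying (1) to $-x_{ij}$ and using $X\succeq0$ gives $\sum\mu_i^+\mu_j^+(f(x_{ij})-x_{ij})\le0.1215$. Together with (3), this yields
$$L_+\le2\Delta+\min\{\kappa T_+^2,\ 0.1215\}\le2\Delta+0.3\,T_+.$$
For the negative part, put $\beta=|\sum\mu_i^-b_i|$. Then $\sum p_{ij}^-(1+x_{ij})\ge2\beta$ and $T_-\ge\beta^2/2$. Also $\sum\mu_i^-\mu_j^-R(b_ib_j)\ge0$, because $R$ has nonnegative coefficients. Hence
$$L_-\le\min\{2\Delta,\ 0.243(1-\beta)\}+\kappa\beta^2\le0.2145+0.15\beta^2\le0.2145+0.3\,T_-.$$
The middle inequality is checked as in Corollary 2, splitting at $\beta=0.135$. Thus $L_H\le0.2145+0.3T$, and splitting at $T=0.048$ gives $\min\{L_H,L_T\}<0.229$.

For hardness, let $\rho$ be as in Theorem 3 and fix $\eta>0$. Under the Unique Games Conjecture, it is NP-hard to distinguish weighted graphs with $\max_y(-\sum p_{ij}y_iy_j)\ge\rho-\eta$ from those where this maximum is at most $f(\rho)+\eta$ [18, 20]. The graphs in that reduction have vertex set $U\times\{-1,1\}^M$, and their loops have total weight at most $\eta$ when $M$ is large. Every real function $y$ on their vertices satisfies
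$$\sum p_{ij}y_iy_j=\mathrm E_v\sum_{S\subseteq[M]}(-\rho)^{|S|}\,\widehat{y_v}(S)^2,\qquad\sum\mu_iy_i=\mathrm E_v\,\widehat{y_v}(\emptyset).$$
Here $v$ is a random vertex of the unique game, $y_v$ is an average of the functions $y(u,\cdot)$ with permuted coordinates, and $\widehat{y_v}$ is its Fourier transform.

Make all edges negative, so that $2Q(y)=-\sum p_{ij}y_iy_j+(\sum\mu_iy_i)^2$. In the first case, $2\,\mathsf{OPT}_{\rm cut}\ge\rho-\eta$. In the second case, Jensen's inequality gives
$$2Q(y)\le\mathrm E_v\sum_{|S|\text{ odd}}\rho^{|S|}\,\widehat{y_v}(S)^2=-\sum p_{ij}y_i'y_j',$$
where $y'(u,x)=(y(u,x)-y(u,-x))/2$. Rounding the entries of $y'$ independently to signs with the same means shows that the right side is at most $f(\rho)+2\eta$. The optimal values in the two cases therefore differ by at least $\Delta-3\eta/2$. ∎

## 6 Conclusions

The null model adds less than 0.0022 to the Goemans–Williamson error for the maximum modularity cut, compared with the previous bound of about 0.0607. Two questions remain open. The first is whether the error $\Delta+\varepsilon$ is attainable. The obstruction for Max Bisection in [6] uses a hard balance constraint with freely chosen vertex weights, so it does not directly apply. The second is whether errors below $\Delta$ are hard to achieve on unsigned graphs. For them, Theorem 3 limits only the method.

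## Appendix A: Proof of Lemma 3

Call the two vertices 1 and 2, and put
$$N=\sigma_1\sigma_2,\qquad L=x_{12}-\mathrm E[y_1y_2]=c_{12}-\mathrm{Cov}(y_1,y_2).$$
If $N=0$, both $c_{12}$ and the covariance vanish. Assume that $N>0$. Then $g_1/\sigma_1$ and $g_2/\sigma_2$ are standard normal variables with correlation $r=c_{12}/N$.

Gebelein's inequality [13] states that functions of two such variables have correlation at most $|r|$ in absolute value. Since $\mathrm{Var}(y_i)=\sigma_i^2$, we get $|\mathrm{Cov}(y_1,y_2)|\le|c_{12}|$. The covariance is increasing in $r$ [22] and vanishes at $r=0$. This proves (a).

For (b), put $W=N^{-1/2}\ge1$. We must show that $L/N\le0.24W$. By (a), $L/N\le\max\{r,0\}$, so we may assume that $r>0.24W$.

**Change of variables.** Write $b_i=\tanh h_i$, so that $\sigma_i=1/\cosh h_i$. Let $\delta=|h_1-h_2|$ and $S=(\sinh\delta)/\delta$, with $S=1$ at $\delta=0$. Then
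$$|b_1-b_2|=N\sinh\delta,\qquad1-x_{12}=N(\cosh\delta-r),\qquad W^2=\cosh h_1\cosh h_2\ge\cosh^2(\delta/2).$$
The constraint $|b_1-b_2|\le1-x_{12}$ becomes $r\le e^{-\delta}$. If $r=1$, then $\delta=0$ and $L=0$. So we may write $r=\cos\theta$ with $0<\theta<\pi/2$. Moreover, $e^{-\delta}>0.24\cosh(\delta/2)$. This forces $\delta<5/4$, because $e^{-5/4}<0.287<0.24\cosh(5/8)$.

**The probability of separation.** Let $\xi,\xi',Z$ be independent standard normal variables. For $s\in[0,1]$, put
$$\Gamma(s)=\xi\cos(s\theta)+\xi'\sin(s\theta),\qquad t(s)=t_1+s(t_2-t_1).$$
We may take $\Gamma(0)$ and $\Gamma(1)$ as the two normalized variables of the rounding. If $y_1\ne y_2$, then $\Gamma-t$ has a zero. For each $s$, the variables $\Gamma(s)$ and $\Gamma'(s)$ are independent, with variances $1$ and $\theta^2$. By Rice's formula [8], the expected number of zeros is $\int_0^1\varphi(t(s))\,ds\cdot\mathrm E|\theta Z-(t_2-t_1)|$.

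Put $H=2\int_0^1\varphi(t(s))\,ds$, and note that $H|t_1-t_2|=|b_1-b_2|=NS\delta$. Therefore
$$1-\mathrm E[y_1y_2]=2\Pr[y_1\ne y_2]\le\mathrm E\,|NS\delta+H\theta Z|.\tag{4}$$

To bound $H$, regard $t$, $b=\tanh h$, and $\sigma=1/\cosh h$ as functions of $h$, with $2\Phi(t)-1=b$. Pólya's inequality [23] states that $b^2\le1-e^{-2t^2/\pi}$. It follows by comparing the Gaussian measure of $[-t,t]^2$ with that of the centered disk of equal area. Thus $e^{t^2/2}\ge\sigma^{-\pi/2}\ge\sigma^{-3/2}$, and
$$\frac{dt}{dh}=\sqrt{\pi/2}\;\sigma^2e^{t^2/2}\ge\sqrt{\pi/2}\;\sigma^{1/2}.$$
Since $\log\sigma$ is concave in $h$, Jensen's inequality shows that the mean of $\sigma^{1/2}$ between $h_1$ and $h_2$ is at least $N^{1/4}=W^{-1/2}$. Hence $|t_1-t_2|\ge\sqrt{\pi/2}\,\delta W^{-1/2}$, which gives $H\le NS\sqrt{2W/\pi}$. The case $\delta=0$ follows by continuity.

For $v>0$, the quantity $\mathrm E|a+vZ|$ is increasing in $v$. It is even in $a$, with second derivative at most $\sqrt{2/\pi}/v$. So it is at most $\sqrt{2/\pi}\,(v+a^2/(2v))$. Put $z=\theta\sqrt W$. Then (4) gives
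$$1-\mathrm E[y_1y_2]\le NS\Big(\frac{2z}\pi+\frac{\delta^2}{2z}\Big).$$
After subtracting $1-x_{12}$, it remains to prove
$$F(\delta):=\frac{\sinh\delta}\delta\Big(\frac{2z}\pi+\frac{\delta^2}{2z}\Big)-\cosh\delta+\cos\theta-\frac{0.24\,z^2}{\theta^2}\le0.\tag{5}$$

**Reduction to two endpoints.** Let $\theta_0=\arccos e^{-5/4}\in(1.28,1.281)$. We will prove (5) whenever
$$0<\theta\le\theta_0,\qquad z\ge\theta,\qquad0\le\delta\le-\log\cos\theta.\tag{6}$$

This also covers our situation when $\theta>\theta_0$. In that case $0.24z^2<\theta^2\cos\theta<0.71$. On $[\theta_0,\theta]$, the derivative of $\vartheta\mapsto\cos\vartheta-0.24z^2/\vartheta^2$ is then at most $-\sin1.28+1.42/1.28^3<0$. So replacing $\theta$ with $\theta_0$, while keeping $z$ and $\delta$, only increases $F$. The new parameters satisfy (6) because $\delta<5/4$.

Assume (6), and write $W=z^2/\theta^2$. For $k\ge2$, the coefficient of $\delta^{2k}/(2k)!$ in $F$ is
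$$\frac{2z}{\pi(2k+1)}+\frac kz-1\ge2\sqrt{\frac{2k}{\pi(2k+1)}}-1\ge\frac4{\sqrt{5\pi}}-1>0.$$
Thus $F$ is convex in $\delta^2$, and it suffices to check the two extreme values of $\delta$.

**The endpoint $\delta=0$.** Maximizing over $z$ gives
$$\frac{2z}\pi-\frac{0.24z^2}{\theta^2}\le\frac{\theta^2}{0.24\pi^2}<0.43\,\theta^2<\frac{\theta^2}2-\frac{\theta^4}{24}\le1-\cos\theta.$$

**The endpoint $\delta=-\log\cos\theta$.** Here $\cosh\delta-\cos\theta=S\delta$, so (5) reads
$$S\Big(\frac{2z}\pi+\frac{\delta^2}{2z}-\delta\Big)\le0.24\,W.\tag{7}$$
We have $\delta\le\theta\le z$, because $-\log\cos$ is convex, vanishes at 0, and equals $5/4<\theta_0$ at $\theta_0$. The left side of (7) is increasing in $z$ for $z\ge\delta$.

The power series of $-\log\cos\theta$ begins with $\theta^2/2+\theta^4/12$. By the product formula for the cosine, the coefficient of $\theta^{2k}$ is at least $(4/\pi^2)^k/k$, which is at least $3/6^k$ for $k\ge3$. Hence $\delta\ge3\theta^2/(6-\theta^2)$, that is, $\theta^2\le6\delta/(3+\delta)$.

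We may therefore replace $z$ in (7) with $\bar z=\sqrt{6\delta W/(3+\delta)}$. With $u=\delta/\bar z$, the inequality becomes $\Lambda(\delta)\psi(u)\le0.24$, where
$$\Lambda(\delta)=\frac{6\sinh\delta}{\delta(3+\delta)},\qquad\psi(u)=\frac{2u}\pi-u^2+\frac{u^3}2,\qquad0\le u\le\sqrt{\frac{\delta(3+\delta)}6}.$$

The function $\Lambda$ is a convex function divided by a positive affine one, so its maximum on an interval is attained at an endpoint. The cubic $\psi$ increases up to its only local maximum $\psi(0.5251\ldots)=0.13095\ldots$, and $\psi(0.945)<0.131$. These facts give the following upper bounds.

| Range of $\delta$ | $u$ | $\psi(u)$ | $\Lambda(\delta)$ | $\Lambda(\delta)\psi(u)$ |
|---|---|---|---|---|
| $(0,\ 0.20]$ | 0.3266 | 0.1187 | 2 | 0.2374 |
| $[0.20,\ 0.28]$ | 0.3913 | 0.1260 | 1.8876 | 0.2379 |
| $[0.28,\ 0.34]$ | 0.4351 | 0.1289 | 1.8533 | 0.2389 |
| $[0.34,\ 1.25]$ | 0.9410 | 0.1310 | 1.8313 | 0.23991 |

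Every entry in the last column is below 0.24. This proves (7) and completes the proof of Lemma 3. ∎
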